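# Conditioning by rare sources from an exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Put the uniform prior on the $n$-rational sources over a finite alphabet. We ask whether sources conditioned to lie in an exponential family concentrate on the $L$-projection of a strictly positive limiting type. For families with integer statistics and rational weights, the answer depends on the divisors of $n$, which must be a multiple of a constant $g$ of the family. If the partition function is squarefree and all its factors have lattice width at most two, then Sanov's Theorem and the Conditional Limit Theorem for Sources hold for almost all multiples of $g$. This condition is also necessary for one-parameter families and for two-parameter families (one marginal polygon excepted). In any dimension it is necessary for symmetric families, logistic regressions and $\{0,1,2\}$-valued statistics. For a hierarchical log-linear model we find all sequences of $n$ along which the theorems hold. They hold along all $n$ exactly when the interaction graph is connected.

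## 1. Introduction

Grendár [8] studied the posterior distribution of $n$-sources, that is, of probability vectors with denominator $n$. His Sanov's Theorem for Sources ($L$ST) concerns open sets, and his Conditional Limit Theorem for Sources ($L$CoLT) concerns convex sets. The best known $L$-projection, however, is the maximum likelihood estimate in an exponential family, and such a family is usually neither open nor convex. Do the two theorems hold for it?

A curved family need not contain many $n$-sources, so the question is arithmetical. Consider three families on three letters, with probabilities proportional to
$$(1,\,t,\,t^2),\qquad (1,\,2t,\,t^2),\qquad (1,\,3t,\,2t^2),\qquad t>0 .$$
For the first, the theorems hold for almost all $n$, by the equidistribution of prime ideals. For the second, they can hold only along a set of density zero. For the third they again hold for almost all $n$, and this statement contains Erdős's conjecture on close divisors, proved by Maier and Tenenbaum [15]. We explain all three cases by a condition on the factors of the partition function. It is sufficient for every family with integer statistics and rational weights, and necessary in the classes listed in the abstract.

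Section 2 fixes the notation and Section 3 collects facts on divisors. Section 4 contains the limit theorems, their proofs and examples. Section 5 draws consequences for the choice of a selection criterion. Earlier work and the cases left open are discussed in the EndNotes.

## 2. Terminology and notation

Let $\mathcal P$ be the set of probability mass functions (pmf's) on an alphabet $\mathcal X$ of $m$ letters, and let $\mathcal R_n\triangleq\{q\in\mathcal P: nq\in\mathbb Z^m\}$. An $n$-source $q^n$ is drawn uniformly from $\mathcal R_n$. It emits $n$ independent letters, whose type is $\nu^n$. The posterior distribution of $q^n$ is $\pi(\cdot\,|\,\nu^n)$. Put $L(q\|p)\triangleq\sum_{\mathcal X}p\log q$ and $L(\mathcal Q\|p)\triangleq\sup_{q\in\mathcal Q}L(q\|p)$. A maximizer is an $L$-projection of $p$ on $\mathcal Q$.

Throughout, $\mathcal E$ is an exponential family with positive rational weights $\rho(x)$ and a non-constant vector $u(x)$ of integer statistics. After translating $u$ and expressing it in a basis of the lattice generated by the differences $u(x)-u(x')$, we may assume that these differences generate $\mathbb Z^d$. Then $\mathcal E$ consists of the pmf's
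$$q_t(x)\triangleq\frac{\rho(x)t^{u(x)}}{Z(t)},\qquad Z(t)\triangleq\sum_{\mathcal X}\rho(x)t^{u(x)},\qquad t\in(0,\infty)^d .$$
Each $t_i$ is a Laurent monomial in the ratios $q_t(x)/\rho(x)$. Hence $t\mapsto q_t$ is a homeomorphism, and $q_t$ is rational exactly when $t$ is.

Let $\mathcal E_n\triangleq\mathcal E\cap\mathcal R_n$, and let $H(q)$ be the least common denominator of a rational pmf $q$. A rational $q\in\mathcal E$ lies in $\mathcal E_n$ iff $H(q)\mid n$. Let $g$ be the greatest common divisor of all these $H(q)$. Thus $\mathcal E_n$ is empty unless $g\mid n$. Density means natural density, and "almost all" means all outside a set of density zero.

The partition function $Z$ lies in the factorial ring $\mathbb Q[t_1^{\pm1},\dots,t_d^{\pm1}]$, whose units are the monomials. A *factor* of $Z$ is any divisor that is not a monomial; it need not be irreducible. For $F=\sum f_\alpha t^\alpha$, let $P(F)$ be the convex hull of its exponents. The following notions will be used.

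1) For $v\in\mathbb Z^d$, put $\operatorname{wd}_v(F)\triangleq\max_{\alpha,\beta\in P(F)}\langle v,\alpha-\beta\rangle$. This is additive over products. Its least positive value is the *width* of $F$.

2) $Z$ is *narrow* if every factor of $Z$ has width at most $2$.

3) A point $w\in P(F)$ is a *deep point* of $F$ if $\max_{\alpha\in P(F)}\langle v,w-\alpha\rangle>1$ for every $v\in\mathbb Z^d$ with $\operatorname{wd}_v(F)>0$.

The letter $\ell$ denotes a prime, and $|\cdot|_\ell$ is the $\ell$-adic absolute value. For a positive rational vector $t$ with $F(t)\ne0$, put
$$\|F\|_{t,\ell}\triangleq\max_\alpha|f_\alpha t^\alpha|_\ell,\qquad h_\ell(F;t)\triangleq\frac{\|F\|_{t,\ell}}{|F(t)|_\ell},\qquad h(F;t)\triangleq\prod_\ell h_\ell(F;t).$$
The product over the primes outside a set $S$ is written $h^S(F;t)$.

The integer $h(F;t)$ is the least common denominator of the numbers $f_\alpha t^\alpha/F(t)$. By Gauss's lemma, $h_\ell$ is multiplicative in $F$, and it equals $1$ on monomials. Also $h(Z;t)$ divides $H(q_t)$, since it is the denominator of the law of $u$ under $q_t$. Therefore
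$$F\mid Z\quad\Longrightarrow\quad h(F;t)\mid H(q_t).\tag{1}$$

## 3. Divisors of almost all integers

A set of positive integers is a *Behrend set* if the sets of multiples of its finite subsets have densities arbitrarily close to $1$; cf. [10]. Such a set has greatest common divisor $1$. Three facts follow directly from the definition.

(B1) If every member of a Behrend set has a divisor in $\mathcal A$, then $\mathcal A$ is Behrend.

(B2) Let $\mathcal A$ be Behrend. For each $a\in\mathcal A$, let $\mathcal B_a$ be a Behrend set of integers coprime to $a$. Then $\{ab:a\in\mathcal A,\ b\in\mathcal B_a\}$ is Behrend.

(B3) A set of primes with divergent sum of reciprocals is Behrend.

We quote the following case of the equidistribution of prime ideals.

**Hecke's Theorem** ([11]; [13], Ch. XV, §5). *Let $K$ be a quadratic field, $M$ a positive integer, $\mathfrak b$ a fractional ideal prime to $M$, and $\Omega\subset K\otimes\mathbb R$ an open cone containing $1$. The prime ideals of the form $\lambda\mathfrak b$, with $\lambda\in K\cap\Omega$ and $\lambda\equiv1\ (\mathrm{mod}^\times M)$, have positive lower density among all prime ideals.*

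We also need the theorem of Maier and Tenenbaum with the ratio of the two divisors prescribed, both in size and modulo $M$. The proof adapts their second moment argument.

**Divisor Lemma.** *Let $c$ be coprime to $M$, and let $J\subset(0,\infty)$ be a non-empty open interval. The products $ab$ of positive integers coprime to $M$, with $a/b\in J$ and $a\equiv cb\pmod M$, form a Behrend set.*

*Proof.* We may assume that $\log J$ has length less than $1$. Let $\mathbf A$ be a random set that contains each prime $\ell$ independently with probability $1/\ell$. Let $G_y$ be the event that some required product $ab$ is a product of distinct primes from $\mathbf A\cap(y,\infty)$.

This model gives the joint densities of divisibility by any finitely many primes, so it suffices to prove $\Pr(G_y)=1$. The events $G_y$ decrease to a tail event. By the zero-one law, it is enough to prove $\Pr(G_y)\gg1$ uniformly in $y\ge M+2$. Implied constants depend only on $M$ and $J$. Fix $y$, and let $T$ be large in terms of $y$, $M$ and $J$.

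For integers $0\le j\le\log T$, let $k_j$ count the primes of $\mathbf A$ in $(\exp(Te^{-j}),e^T]$. By Mertens's theorem its mean is $j+O(1)$, so $\mathbb E\,e^{-k_j/20}\ll e^{-0.0487j}$. Hence
$$\Pr(k_j<0.95j-C)\ll e^{-C/20-0.001j}.$$
Also, $\sum_{\ell\in\mathbf A,\,\ell\le e^T}\log\ell$ has mean $T+O(1)$. Let $W$ be the event that this sum is at most $10T$ and that $k_j\ge0.95j-C$ for all $j$. For a suitable absolute $C$ we have $\Pr(W)\ge3/4$.

Given $\mathbf A$, put $\sigma\triangleq\sum\xi_\ell\log\ell$, summed over $\mathbf A\cap(y,e^T]$, where the $\xi_\ell$ are independent and uniform on $\{-1,0,1\}$. Let $\psi$ be the characteristic function of $\sigma$. For $1/T\le\theta\le1$ and $I\triangleq(\max(y,e^{1/\theta}),e^T]$,
$$\psi(\theta)^2\le3^{-|\mathbf A\cap I|}\prod_{\ell\in\mathbf A\cap I}\frac{(1+2\cos(\theta\log\ell))^2}{3}.$$
The expectation of the product is at most
$$\exp\sum_{\ell\in I}\frac{4\cos(\theta\log\ell)+2\cos(2\theta\log\ell)}{3\ell}\ll1 .$$
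Indeed, by the prime number theorem and partial summation, each cosine sum is within $O(1)$ of an integral of $(\cos s)/s$ over a subinterval of $[1,\infty)$.

On $W$ we have $|\mathbf A\cap I|\ge0.95\log(\theta T)-O(1)$ if $\theta\le1/\log y$. For larger $\theta$, at most $y$ further primes are lost. Since $0.95\log3>1.04$,
$$\mathbb E\Big[1_W\int_0^1\psi^2\,d\theta\Big]\ll\frac1T+\int_{1/T}^1(\theta T)^{-1.04}d\theta+3^y\Big(\frac{\log y}T\Big)^{1.04}\ll\frac1T .$$
So, with probability at least $1/2$, $W$ occurs and $\int_{-1}^1\psi^2\ll1/T$.

Fix such an outcome, and let $\sigma'$ be an independent copy of $\sigma$. The kernel $\int_{-1}^1(1-|\theta|)e^{i\theta s}d\theta$ is non-negative, and exceeds $1/2$ for $|s|\le1$. Hence $\Pr(|\sigma-\sigma'|\le1\mid\mathbf A)\ll1/T$. By the Cauchy–Schwarz inequality, the values of $\sigma$ meet $\gg T$ intervals $[j,j+1)$. Thus $\sigma$ has $\gg T$ values $\log(a'/b')\in[-10T,10T]$ that are at least $1$ apart.

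Independently, with probability $\gg1$, $\mathbf A$ contains two primes $\ell_1,\ell_2\in(e^{20T},e^{21T}]$. Condition on $\mathbf A\cap[1,e^{21T}]$. The pair $a=a'\ell_3$, $b=b'\ell_1\ell_2$ is as required when the prime $\ell_3$ lies in $(b'\ell_1\ell_2/a')J$ and in a certain reduced class modulo $M$.

These $\gg T$ intervals are disjoint and lie in $(e^{29T},e^{53T})$. By the prime number theorem for progressions, each contributes $\gg1/T$ to $\sum1/\ell_3$. So $\mathbf A$ contains a suitable $\ell_3$ with probability $\gg1$. $\square$

The two results combine as follows.

**Quadratic Lemma.** *Let $f\in\mathbb Q[z]$ be squarefree of degree at most $2$, with $f(0)\neq0$. Let $S\ni2$ be a finite set of primes outside which the non-zero coefficients of $f$, and its discriminant if $\deg f=2$, are units. Let $J\subset(0,\infty)$ and $U_\ell\subset\mathbb Q_\ell^\times$, $\ell\in S$, be non-empty open sets. Call a rational $z$ admissible if it lies in all these sets and $f(z)\ne0$. Then $\{h^S(f;z):z\text{ admissible}\}$ is Behrend.*

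*Proof.* Degree $0$ is trivial. Degree $1$ follows from degree $2$, applied to $f(z)f(-z)$, and (B1). So let $f=f_2(z-\alpha)(z-\beta)$. By weak approximation there is an admissible $z_0$. For $X,Y\in\mathbb Z[1/S]$ with $X/Y$ admissible, the definition of $h_\ell$ shows that
$$h^S(f;X/Y)\ \text{ divides the prime-to-}S\text{ part of }\ f_2(X-\alpha Y)(X-\beta Y).\tag{2}$$
Below, $M$ is a sufficiently high power of $\prod_{\ell\in S}\ell$.

Suppose first that $\alpha,\beta$ are rational. They then lie in $\mathbb Z[1/S]$. Write $(z_0-\alpha)/(z_0-\beta)=\eta y_0$, where $\eta$ is a unit of $\mathbb Z[1/S]$ and $y_0>0$ is a unit at every prime of $S$. Take $a,b$ coprime to $M$, with $a/b$ close to $y_0$ and $a\equiv y_0b\pmod M$. Put
$$X=\alpha b-\beta\eta a,\qquad Y=b-\eta a .$$
Then $X-\alpha Y=(\alpha-\beta)\eta a$ and $X-\beta Y=(\alpha-\beta)b$. So $X/Y$ is close to $z_0$ in $\mathbb R$ and in each $\mathbb Q_\ell$, $\ell\in S$, and is therefore admissible. By (2), $h^S(f;X/Y)$ divides $ab$. The Divisor Lemma and (B1) finish this case.

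Otherwise $K=\mathbb Q(\alpha)$ is a quadratic field. Since the discriminant is a unit outside $S$, we have $\mathcal O_K[1/S]=\mathbb Z[1/S][\alpha]$. Write the ideal $(z_0-\alpha)$ as $\mathfrak a\mathfrak b$, with $\mathfrak a$ supported above $S$ and $\mathfrak b$ prime to $S$.

Let $\mathfrak p=\lambda\mathfrak b$ be as in Hecke's Theorem. Then $\lambda(z_0-\alpha)$ generates $\mathfrak a\mathfrak p$, so it equals $X-\alpha Y$ with $X,Y\in\mathbb Z[1/S]$. At every place, $X/Y$ depends continuously on $\lambda$ near $1$, and it is unchanged by scaling $\lambda$. Hence it is admissible once the cone $\Omega$ is small enough. By (2), $h^S(f;X/Y)$ divides the norm of $\mathfrak p$.

Prime ideals of non-prime norm have density zero. So these norms include a set of primes with divergent sum of reciprocals. Apply (B3) and (B1). $\square$

## 4. Conditioning by sources from an exponential family

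Let $\nu^n\to p$, where $p$ is strictly positive. The function $q\mapsto L(q\|p)$ has compact upper level sets in $\mathcal E$ and is strictly concave in $\log t$. So the $L$-projection $\hat q$ of $p$ on $\mathcal E$ exists and is unique. It is determined by $\sum\hat qu=\sum pu$, and its parameter is a diffeomorphic function of this mean [1].

Let $N$ be an infinite set of positive integers, and let $n\to\infty$ in $N$. We say that $L$ST holds *at $p$ along $N$* if
$$\frac1n\log\pi(q^n\in\mathcal E\,|\,\nu^n)\to L(\mathcal E\|p)-L(\mathcal P\|p).$$
We say that $L$CoLT holds at $p$ along $N$ if $\mathcal E_n$ is eventually non-empty and, for every total variation ball $B(\hat q,\epsilon)$ with $\epsilon>0$,
$$\pi\big(q^n\in B(\hat q,\epsilon)\,\big|\,(q^n\in\mathcal E)\wedge\nu^n\big)\to1 .$$
When $p$ is not mentioned, every strictly positive $p$ is meant.

**Proposition.** *At a given $p$ and along a given $N$, each of $L$ST and $L$CoLT is equivalent to $\operatorname{dist}(\hat q,\mathcal E_n)\to0$.*

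*Proof.* The posterior weight of $q\in\mathcal R_n$ is proportional to $\exp(nL(q\|\nu^n))$, and is largest at $q=\nu^n$. There are at most $(n+1)^m$ sources. Since $p>0$ and $\log q\le0$, we have $L(q\|\nu^n)=(1+o(1))L(q\|p)$ uniformly on $\mathcal E$. Hence, for non-empty $A_n\subset\mathcal E_n$,
$$\frac1n\log\pi(q^n\in A_n\,|\,\nu^n)=(1+o(1))L(A_n\|p)-L(\mathcal P\|p)+o(1).\tag{3}$$
So $L$ST says that $L(\mathcal E_n\|p)\to L(\mathcal E\|p)$. This implies $L$CoLT by (3), because $L(\mathcal E\setminus B(\hat q,\epsilon)\|p)<L(\mathcal E\|p)$. Next, $L$CoLT forces $\operatorname{dist}(\hat q,\mathcal E_n)\to0$. That gives $L$ST by continuity. $\square$

From now on only $L$CoLT is named. If $d<m-1$, every member of $\mathcal E$ is the $L$-projection of a strictly positive $p\notin\mathcal E$. So nothing changes if we consider only those $p$ for which $\mathcal E$ is rare.

### 4.1 Square factors and deep points

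**Failure of $L$CoLT.** *Suppose that $Z$ is not squarefree, or that some factor of $Z$ has a deep point. Then, for Lebesgue-almost every $p$, every set along which $L$CoLT holds at $p$ has density zero.*

*Proof.* Let $F$ be a factor that satisfies $F^2\mid Z$ or has a deep point. Since it divides $Z$, it has no zero in $(0,\infty)^d$. Take two exponents $\alpha\ne\beta$ of $F$, and write $\hat q=q_\tau$. For almost every $p$, the number $\tau^{\alpha-\beta}$ is irrational.

Suppose that $L$CoLT holds at such a $p$ along $N$. By the Proposition there are rational $t_n\to\tau$, $n\in N$, with $H(q_{t_n})\mid n$. The numbers $f_\gamma t_n^\gamma/F(t_n)$ have limits that are not all rational. Hence $h(F;t_n)\to\infty$.

If $F^2\mid Z$, then $h(F;t_n)^2\mid n$ by (1). The upper density of $N$ is then at most $\sum_{k>R}k^{-2}$ for every $R$, so it is zero.

Now let $w$ be a deep point of $F$. After a change of basis of $\mathbb Z^d$ and division by a monomial, $F$ involves only the first $e$ variables, where $e=\dim P(F)$. Put $\varphi(v)\triangleq\max_{\alpha\in P(F)}\langle v,w-\alpha\rangle$ for $v\in\mathbb Z^e$.

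Testing on the facet normals shows that $w$ is an interior point, so $\varphi(v)\gg|v|$. Hence $\varphi\ge1+\delta$ on $\mathbb Z^e\setminus\{0\}$ for some $\delta>0$, and $\sum_{v\ne0}\ell^{-\varphi(v)}\ll\ell^{-1-\delta}$.

A point $t\in\mathbb Q_{>0}^e$ is determined by its vectors $v_\ell$ of $\ell$-adic valuations, and $t^w=\prod_\ell\ell^{\langle v_\ell,w\rangle}$. By the product formula,
$$h(F;t)=|F(t)|\prod_\ell\|F\|_{t,\ell}\gg|F(t)|\,t^{-w}\prod_\ell\ell^{\varphi(v_\ell)}.$$
Consequently
$$\sum_{t\in\mathbb Q_{>0}^e}\frac{|F(t)|\,t^{-w}}{h(F;t)}\ll\prod_\ell\big(1+O(\ell^{-1-\delta})\big)<\infty.\tag{4}$$
Thus $\sum1/h(F;t)$ converges over the rational points of a compact neighbourhood of $(\tau_1,\dots,\tau_e)$. By (1), for every $R$, each large $n\in N$ is divisible by one of these $h(F;t)$ that exceeds $R$. The upper density of $N$ is therefore bounded by every tail of a convergent series. $\square$

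When $Z$ itself has a deep point, we can say what happens instead.

**Frozen $L$CoLT.** *Let $Z$ have a deep point. For each finite $C\subset\mathcal E$, the set $N_C\triangleq\{n:\mathcal E_n=C\}$ has a density, and these densities sum to $1$. If $C\neq\emptyset$ and $N_C$ is infinite, then along $N_C$*
$$\frac1n\log\pi(q^n\in\mathcal E\,|\,\nu^n)\to L(C\|p)-L(\mathcal P\|p),$$
*and the conditional posterior concentrates on the $L$-projections of $p$ on $C$.*

*Proof.* Since $w\in P(Z)$, we have $Z(t)t^{-w}\ge\min\rho$. By (1) and (4), $\delta_R\triangleq\sum_{H(q)>R}1/H(q)$ tends to $0$, the sum being over rational $q\in\mathcal E$. The set $\{q\in\mathcal E_n:H(q)\le R\}$ is a periodic function of $n$. It differs from $\mathcal E_n$ only on a set of $n$ of upper density at most $\delta_R$. So the densities exist, and finitely many of them sum to at least $1-\delta_R$. The rest follows from (3). $\square$

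### 4.2 Narrow partition functions

**Narrow $L$CoLT.** *Let $Z$ be squarefree and narrow. Then $L$CoLT holds along a set containing almost all multiples of $g$.*

*Proof.* It suffices to show that, for every non-empty open $V\subset(0,\infty)^d$,
$$\{H(q_t)/g:\ t\in V\cap\mathbb Q^d\}\ \text{ is Behrend.}\tag{5}$$
Indeed, let $V_j$ run through a countable base, and let $N_j$ be the set of $n$ for which $\mathcal E_n$ meets $\{q_t:t\in V_j\}$. By (5), $N_j$ contains almost all multiples of $g$. A diagonal argument gives a set $N$, containing almost all multiples of $g$, with every $N\setminus N_j$ finite. The Proposition then applies.

To prove (5), we choose the coordinates of $t$ one at a time.

*Step 1: a triangular form.* The *level* of an irreducible Laurent polynomial is the largest $i$ such that it has positive width in $t_i$. We normalize it to be a polynomial in $t_i$ with non-zero constant term, whose coefficients are Laurent polynomials in $t_1,\dots,t_{i-1}$. Let $F_i$ be the product of the irreducible factors of $Z$ of level $i$. Then $Z=F_1\cdots F_d$ up to a monomial.

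In a suitable basis, every $F_i$ has degree at most $2$ in $t_i$. To see this, make a primitive $v$ with $1\le\operatorname{wd}_v(Z)\le2$ the last coordinate. Up to a monomial, $Z/F_d$ is then constant or narrow in the other $d-1$ variables, and we repeat. Later changes of basis do not affect degrees in $t_d$.

Let $\mathcal F$ initially be the set of irreducible factors of $Z$. For $i=d,\dots,2$ in turn, adjoin the irreducible factors of the non-zero coefficients of its members of level $i$. The resulting set $\mathcal F$ is finite; we keep one representative of each associate class.

*Step 2: local conditions.* Choose an open box $J_1\times\dots\times J_d\subset V$ on which none of the following non-zero Laurent polynomials vanishes:

- the members of $\mathcal F$;
- the resultants in $t_i$ of two different members of level $i$;
- the discriminants of the quadratic $F_i$.

The discriminants are non-zero because $Z$ is squarefree.

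Let $D$ be the sum of the degrees of the members of $\mathcal F$, each taken in its last variable. Let $S$ be a finite set containing the primes up to $D+1$ and the prime divisors of $g$. Enlarge it so that, outside $S$, all $\rho(x)$ and all non-zero rational coefficients of $Z$ and of the members of $\mathcal F$ are units.

The $\ell$-part of $H(q_t)$ is $\max_x|q_t(x)|_\ell$. For $\ell\notin S$ it equals $h_\ell(Z;t)$. For $\ell\in S$ it equals the $\ell$-part of $g$ at some rational point, and hence throughout an open $\ell$-adic box $U_{1,\ell}\times\dots\times U_{d,\ell}$. For rational $t$ lying in all these boxes,
$$H(q_t)=g\,h^S(Z;t).\tag{6}$$

Consider $t\in\mathbb Q^i$ with $t_j\in J_j$ and $t_j\in U_{j,\ell}$ for all $j\le i$ and $\ell\in S$. At a prime $\ell\notin S$, each of the following is called a *defect* of $t$:

- the *coordinate defect*: some coordinate of $t$ is not an $\ell$-adic unit;
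- the *$f$-defect*, for $f\in\mathcal F$ of level at most $i$: $h_\ell(f;t)>1$.

Let $\mathcal T_i$ be the set of such $t$ that have at most one defect at each $\ell\notin S$. The set $\mathcal T_0$ consists of the empty vector. The next two steps prove the following claim.

$(*)$ *For each $s\in\mathcal T_{i-1}$, the numbers $h^S(F_i;s,z)$ with $(s,z)\in\mathcal T_i$ include a Behrend set of integers coprime to $h^S(F_1\cdots F_{i-1};s)$.*

*Step 3: any one prime can be avoided.* Fix $\ell\notin S$, and let $f=\sum_jf_jt_i^j\in\mathcal F$ have level $i$. We first check that
$$\max_j|f_j(s)|_\ell=\max_j\|f_j\|_{s,\ell}.\tag{7}$$
Each non-zero $f_j$ is a monomial times a product of members of $\mathcal F$. If $s$ has no defect at $\ell$, or only the coordinate defect, then $h_\ell(f_j;s)=1$ for all these $f_j$, and (7) follows.

Otherwise the only defect is an $f'$-defect for one $f'$. Then the coordinates of $s$ are units, so $\|f_j\|_{s,\ell}=1$ for all non-zero $f_j$. Since $f$ is irreducible, some $f_j$ is not divisible by $f'$. For that one, $|f_j(s)|_\ell=1$. This proves (7).

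Scale the polynomial $f(s,\cdot)$ so that its $\ell$-adically largest coefficient is a unit. By (7), $h_\ell(f;s,z)=1$ for every unit $z$ that is not a root of its reduction modulo $\ell$. Since $\ell-1>D$, there is a non-zero residue class modulo $\ell$ on which this holds for all $f\in\mathcal F$ of level $i$.

*Step 4: proof of $(*)$.* Choose a finite $S'\supset S$ outside which the following numbers are units:

- the coordinates of $s$, and the values $f(s)$ for $f\in\mathcal F$ of level below $i$;
- the non-zero coefficients of $F_i(s,\cdot)$, and those of $f(s,\cdot)$ for $f\in\mathcal F$ of level $i$;
- the values at $s$ of the resultants and the discriminant of level $i$ from Step 2.

Require $z\in J_i$, and $z\in U_{i,\ell}$ for $\ell\in S$. For $\ell\in S'\setminus S$, require $z$ to lie in the class found in Step 3.

Then $(s,z)\in\mathcal T_i$. At $\ell\in S'\setminus S$ no new defect arises. At $\ell\notin S'$ the point $s$ has no defect, and there are two cases. If $z$ is not a unit, then one term strictly dominates in each $f(s,z)$, so only the coordinate defect occurs. If $z$ is a unit, then $\ell$ divides at most one $f(s,z)$, because the resultants are units.

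For $\ell\in S'\setminus S$ we have $h_\ell(F_i;s,z)=1$. For $\ell\notin S'$ and $f$ of level $i$ we have $\|f\|_{(s,z),\ell}=\max_j|f_j(s)z^j|_\ell$. By multiplicativity,
$$h^S(F_i;s,z)=h^{S'}\big(F_i(s,\cdot);z\big).$$
The polynomial $F_i(s,\cdot)$ is squarefree and has a non-zero constant term, by the choice of the real box. By the Quadratic Lemma, the right-hand sides form a Behrend set. They have no prime divisor in $S'$, while all prime divisors of $h^S(F_1\cdots F_{i-1};s)$ lie in $S'$. This proves $(*)$.

By $(*)$, (B2) and induction on $i$, the set $\{h^S(F_1\cdots F_i;t):t\in\mathcal T_i\}$ is Behrend. For $i=d$, this and (6) give (5). $\square$

For an irreducible $Z$ of width one there is no exceptional set.

**Width one $L$CoLT.** *Let $Z$ be irreducible of width $1$. Then $L$CoLT holds along all multiples of $g$.*

*Proof.* Keep the notation of the preceding proof. We may take $F_1=\dots=F_{d-1}=1$ and $F_d$ linear in $t_d$. Fix $s\in\mathcal T_{d-1}$. By $(*)$ and (6), the denominators $H(q_{s,z})$ have greatest common divisor $g$.

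The last coordinate of $u$ takes two consecutive values. So the sources $q_{s,z}$, $z\in J_d$, fill an open segment of a rational line. Let $\Lambda$ be the rank two lattice of integer vectors in the linear span of this line. The coordinate sums of its vectors form a subgroup of $\mathbb Z$ containing all $H(q_{s,z})$, and hence containing $g\mathbb Z$.

Let $\kappa$ generate the vectors of $\Lambda$ with sum zero. For $g\mid n$, the points of the line in $n^{-1}\mathbb Z^m$ form a non-empty progression with step $\kappa/n$. It meets the segment for all large $n$. Since $V$ was arbitrary, the Proposition applies. $\square$

### 4.3 A necessary and sufficient condition

Let $3\Sigma$ be the triangle with vertices $(0,0),(3,0),(0,3)$. Polygons are *equivalent* if an affine automorphism of $\mathbb Z^2$ maps one onto the other.

**Criterion for $L$CoLT.** *Suppose that one of the following holds:*

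*(a) $d=1$;*

*(b) $d=2$ and $P(Z)$ is not equivalent to $3\Sigma$;*

*(c) the family is symmetric, that is, $Z(t^{-1})/Z(t)$ is a monomial;*

*(d) $Z$ is a product of binomials, as in logistic regression with integer covariates;*

*(e) the family can be defined by statistics with values in $\{0,1,2\}$.*

*Then $L$CoLT holds along almost all multiples of $g$ if and only if $Z$ is squarefree and narrow. Otherwise, at almost every $p$, it can hold only along sets of density zero. In case (e), $Z$ is always narrow.*

*Proof.* In case (e), the defining statistics give integer vectors $v$ that span $\mathbb R^d$ and have $\operatorname{wd}_v(Z)\le2$. Every factor has positive width for one of them, so $Z$ is narrow.

By Sections 4.1 and 4.2, it remains to find a factor with a deep point in cases (a)–(d), given a factor $F$ of width at least $3$.

If $P(F)$ is centrally symmetric with centre $w$, then $\max_\alpha\langle v,w-\alpha\rangle=\operatorname{wd}_v(F)/2$, so $w$ is deep. This settles (a). It also settles (d), where $P(F)$ is a sum of segments.

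In case (c), let $G$ be the least common multiple of all factors of width at least $3$. If $\operatorname{wd}_v(G)>0$, then one of those factors has positive $\operatorname{wd}_v$, so $\operatorname{wd}_v(G)\ge3$. The substitution $t\mapsto t^{-1}$ preserves $G$ up to a monomial. Hence $P(G)$ is centrally symmetric, and its centre is deep.

In case (b), we may assume that $P(F)$ is not a segment. Then $\operatorname{wd}_v(Z)\ge\operatorname{wd}_v(F)\ge3$ for all $v\ne0$. A two-dimensional lattice polygon of width at least $3$ that is not equivalent to $3\Sigma$ has three non-collinear interior lattice points ([3], Thm 4). Let $w_1,w_2,w_3$ be such points of $P(Z)$. For $v\ne0$, the three numbers $\max_\alpha\langle v,w_j-\alpha\rangle$ are positive integers, not all equal. Their mean is at least $4/3$, so $(w_1+w_2+w_3)/3$ is deep. $\square$

**Example 1.** Let $\mathcal X=\{0,\dots,m-1\}$ and $u(x)=x$. Four choices of weights are shown in Table 1. Each has $g=1$.

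*Table 1. Validity of $L$ST and $L$CoLT.*

| $\rho$ | $Z$ | the theorems hold |
|---|---|---|
| $(1,1,1)$ | $1+t+t^2$ | along almost all $n$ |
| $(1,2,1)$ | $(1+t)^2$ | only along sets of density zero |
| $(1,3,2)$ | $(1+t)(1+2t)$ | along almost all $n$ |
| $(1,1,1,1)$ | $1+t+t^2+t^3$ | only along sets of density zero |

Write $t=a/b$ in lowest terms. In the third row, $H(q_t)=(a+b)(2a+b)/\gcd(b,2)$. It follows that $\mathcal E_n\ne\emptyset$ iff $n$ has two divisors $k<k'<2k$. That this holds for almost all $n$ is Erdős's conjecture mentioned in the Introduction.

The last row has, up to a shift, the alphabet and statistic of the Example in [8]. Here $H(q_t)=(a+b)(a^2+b^2)$. For the sizes $n=50,100,200,300$ used there, $\mathcal E_n$ has $0,1,3,3$ members. The Frozen $L$CoLT applies.

**Example 2.** In the Bradley–Terry model, one game is played along each edge of a simple graph, and $Z=\prod_{ij}(t_i+t_j)$ before normalization. This is squarefree, and its factors correspond to non-empty sets of edges. For such a set, $\operatorname{wd}_v=\sum|v_i-v_j|$, whose least positive value is the size of its smallest non-empty cut.

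So $L$CoLT holds along almost all multiples of $g$ iff the graph has no $3$-edge-connected subgraph. For a round-robin tournament, it holds with three players and fails with four or more.

### 4.4 Log-linear models

Let $\mathcal X=\prod_i\{0,\dots,r_i\}$ with all $r_i\ge1$. Let $\Delta$ be a simplicial complex on the indices that contains all singletons. The hierarchical log-linear model consists of the pmf's proportional to $\exp\sum_{A\in\Delta}\theta_A(x_A)$. Its interaction graph joins two indices when they lie in a common member of $\Delta$.

**Log-linear $L$CoLT.** *Let the interaction graph have $c$ components. Then $L$CoLT holds along $N$ iff the members of $N$ admit factorizations $n=n_1\cdots n_c$ with $\min_jn_j\to\infty$. In particular, it always holds along almost all $n$, and it holds along all $n$ iff the graph is connected.*

*Proof.* Take $\rho=1$ and the statistics $1[x_A=y]$, where $\emptyset\ne A\in\Delta$ and $y$ has no zero entry. They vanish at $x=0$. At the letters obtained by padding each $y$ with zeros, they form a unitriangular matrix. So their differences generate $\mathbb Z^d$.

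The polynomial $Z$ has constant term $1$ and degree one in each variable $t_{A,y}$. Its width is therefore $1$. Also $g=1$, because $Z(\ell,\dots,\ell)\equiv1\pmod\ell$ for every prime $\ell$.

Let $c=1$, and suppose that $Z=FG$ with polynomials $F$ and $G$. They have non-zero constant terms and involve disjoint sets of variables. The monomials of $Z$ are exactly the products of a monomial of $F$ and a monomial of $G$. In particular, every monomial of $F$ or of $G$ is a monomial of $Z$.

A monomial of $Z$ containing $t_{A,y}$ contains $t_{\{i\},y_i}$ for all $i\in A$. So these variables belong to the same factor. Two different variables $t_{\{i\},a}$ and $t_{\{i\},b}$ never occur together, so they too belong to the same factor. By connectedness, $F$ or $G$ is constant. Thus $Z$ is irreducible, and the Width one $L$CoLT applies.

For general $c$, the members of $\mathcal E$ are the products $q^{(1)}\otimes\dots\otimes q^{(c)}$ of members of the connected models. The denominator of such a product is $\prod_jH(q^{(j)})$. If $n=n_1\cdots n_c$ with all $n_j\to\infty$, approximate the $j$-th component by an $n_j$-source.

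Conversely, take a member of $\mathcal E$ none of whose components is rational. If $n$-sources converge to it, the denominators of all their components tend to infinity, and the product of these denominators divides $n$.

Finally, the number of prime factors tends to infinity along a set of density one, while the primes admit no such factorization when $c\ge2$. $\square$

## 5. Application to Criterion Choice Problem

1. In the $\beta$-problem of [8], one selects an $n$-source from a set $\mathcal Q$, given the type it produced. There $L$CoLT is the reason for maximizing the $L$-divergence over a convex $\mathcal Q$. For $\mathcal Q=\mathcal E$ this rule is maximum likelihood estimation.

Section 4 extends the justification to connected log-linear models as $n\to\infty$, and to squarefree narrow families along almost all multiples of $g$. If $Z$ has a square factor or a factor with a deep point, the justification fails. At almost every $p$, no selection of $n$-sources from $\mathcal E$ then converges to the $L$-projection along a set of positive upper density.

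These conclusions also hold for any priors with $n^{-1}\log\pi(q^n)\to0$ uniformly on $\mathcal R_n$, since such priors leave (3) unchanged.

2. In the $\alpha$-problem, a strictly positive source $r$ is fixed and the type is known to lie in $\mathcal E$. By the method of types,
$$\frac1n\log\pi(\nu^n\in\mathcal E;r)=-\inf_{q\in\mathcal E_n}I(q\|r)+o(1),$$
where $I$ is the information divergence. So Sanov's Theorem holds for $\mathcal E$ along $N$, for all such $r$, iff $\operatorname{dist}(q,\mathcal E_n)\to0$ for all $q\in\mathcal E$. For necessity, take $r=q$. The criteria of Section 4 therefore also govern the probability that a sample fits the model exactly.

## 6. EndNotes

1) The set-up and the counting behind (3) come from [8]. The $L$-projection is the reverse $I$-projection of [5]. Posterior large deviations for a prior that does not vary with $n$ are treated in [7] and [9], and for exponential families in [14]. Denominators play no role there. For types, sets with empty interior have been handled by enlarging the conditioning set [4], which also removes the arithmetic. We know of no earlier study of exact conditioning of $n$-sources on an exponential family.

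2) The Divisor Lemma is a variant of [15], and its method is theirs. The rational members of $\mathcal E$ are rational points of a toric variety, and $H$ is a height. Estimate (4) is an elementary instance of the convergence of toric height zeta functions [2]. A deep point is an interior point of the Fine interior [6].

Huang [12] proves equidistribution and a geometric sieve for toric points of bounded anticanonical height. Allowing only one defect per prime is a condition of the same codimension two kind. Those results concern points with $H\le B$, whereas our question concerns points with $H\mid n$.

3) The classification of all families remains open, and narrowness is not necessary in general. Let
$$\lambda_i(y)=\sum_{j=1}^k\min(i,j)\,y_j,\qquad Z(t)=\sum_{i=1}^k\lambda_i(1,t)^3,$$
with one letter for each monomial. The forms $\lambda_i$ are unimodular, and $Z$ has width $3$. By Wright's theorem [17], every large $n$ is a sum of nine positive cubes in asymptotically prescribed positive proportions. Hence for $k=9$, $L$CoLT holds along all $n$.

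4) For $k=3$ the same construction gives the excluded triangle $3\Sigma$. Each denominator is then a sum of three positive cubes divided by a bounded integer. If $L$CoLT held along almost all multiples of $g$, the tail argument of Section 4.1 would show that the integers that are sums of three positive cubes have a divergent sum of reciprocals. As far as we know this is open. The lower bound of [16] for the number of such integers up to $x$ is about $x^{0.917}$.
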